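\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Mb}{\overline M}
\newcommand{\Bt}{\widetilde B}
\newcommand{\hh}{\hat h}
\newcommand{\norm}[1]{\lVert#1\rVert}
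\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\total}{total}

\title{A Short Proof of the Sum-of-Squares Lower Bound\\
for Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Non-Gaussian Component Analysis (NGCA), samples in $\R^n$ follow a known law $A$ along one hidden direction and are standard Gaussian in all directions orthogonal to it. Suppose $A$ shares its first $k-1$ moments with $\cN(0,1)$. Diakonikolas, Karmalkar, Pang and Potechin [FOCS 2024] proved a Sum-of-Squares (SoS) lower bound for this problem: under mild conditions on $A$, the pseudo-calibrated moment matrix of fewer than $n^{(1-\eps)k/2}$ Gaussian samples is positive-definite with high probability, up to degree $o(\sqrt{\eps\log n/\log\log n})$.

We give a short, self-contained proof of their theorem, for the same matrix and the full range of parameters. Our hypotheses are weaker, and for fixed $\eps$ they allow degree $\Omega(\log n/\log\log n)$.

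The proof uses no graph matrices, vertex separators or matrix concentration inequalities. We show by $L^2$ estimates that the moment matrix has a very accurate approximate inverse whose entries are low-degree polynomials in the samples. Hence it is very unlikely to be nearly singular. As we deform $\cN(0,1)$ into $A$, the matrix starts at the identity, and with high probability no eigenvalue ever reaches zero.
\end{abstract}

\tableofcontents

\section{Introduction}

Non-Gaussian Component Analysis (NGCA), introduced in~\cite{BKSSM06}, asks for a direction along which a high-dimensional dataset fails to be Gaussian. It is a standard source of hard instances in statistics. Suitable choices of the non-Gaussian component turn it into a special case of robust mean estimation, of robust covariance estimation, or of learning Gaussian mixtures~\cite{DKS17}.

\paragraph{The testing problem.}
Lower bounds are usually stated for the following decision version.

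\begin{problem}[Testing for a non-Gaussian component]\label{prob:ngca}
Fix a distribution $A$ on $\R$ whose first $k-1$ moments are those of $\cN(0,1)$. Given $x_1,\dots,x_m\in\R^n$, decide between two cases.
\begin{enumerate}
\item (Reference) The samples are i.i.d.\ from $\cN(0,\Id_n)$.
\item (Planted) A vector $v$ is uniform in $\{\pm1/\sqrt n\}^n$. Given $v$, the samples are i.i.d., with law $A$ along $v$ and an independent standard Gaussian component in $v^\perp$.
\end{enumerate}
\end{problem}

\paragraph{Prior work.}
Hardness of NGCA is known for Statistical Query algorithms~\cite{DKS17,DKRS23} and for polynomial threshold tests~\cite{DKLP25,Wan26}. In the Sum-of-Squares (SoS) framework, Ghosh et al.~\cite{GJJPR20} treated $A$ uniform on $\{\pm1\}$ with up to $n^{3/2-\eps}$ samples. Diakonikolas, Karmalkar, Pang and Potechin~\cite{DKPP24} treated general $A$ with the nearly optimal number $n^{(1-\eps)k/2}$ of samples. Their theorem is the subject of this paper.

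Both SoS results use the pseudo-calibration technique of Barak et al.~\cite{BHKKMP16}, which supplies a candidate moment matrix $M$ and leaves the task of proving $M\succeq0$. The proof in~\cite{DKPP24} expands $M$ in graph matrices~\cite{AMP21} and recursively factors it as $M\approx LQL^\top$ along minimum square separators. A charging argument isolates the dominant terms of $Q$. Their sum is shown to be positive through the representation theory of an algebra of ``simple spiders'', extended to disjoint unions of spiders. The norm bounds for graph matrices have since received simpler proofs~\cite{TW24,BLNvH24}, but we know of no simplification of the rest of the argument.

\paragraph{Informal main result.}
We prove the theorem of~\cite{DKPP24} without any of these steps, in a somewhat stronger form. The formal statement is Theorem~\ref{thm:main}.

\begin{theorem}[Main Theorem, Informal]\label{thm:informal}
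Fix $\eps\in(0,1)$ and $C\ge1$. There is $c>0$ such that the following holds for $1\le D\le c\log n/\log\log n$ and $k\ge2$. Suppose $A$ satisfies:
\begin{enumerate}
\item (Moment matching) $A$ and $\cN(0,1)$ have the same first $k-1$ moments.
\item (Moment bounds) The Hermite moments obey $|\E_A[h_j]|\le(\log n)^{Cj}$ for $j\le\lceil\log n\rceil^2$, and $\E_A[p^2]\ge(\log n)^{-C\deg p}\E_{\cN(0,1)}[p^2]$ for all nonzero polynomials $p$ of degree at most $D$.
\end{enumerate}
Then for $m<n^{(1-\eps)k/2}$ reference samples, the degree-$D$ pseudo-calibrated moment matrix with truncation threshold $\lceil\log n\rceil^2$ is positive-definite with probability $1-o(1)$.
\end{theorem}

\begin{remark}
Like the main theorem of~\cite{DKPP24}, our result concerns the positivity of the moment matrix. The other constraints of the SoS program, and the applications to robust statistics and mixture models, are treated separately in that paper, and we do not revisit them.
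\end{remark}

\subsection{Technical Overview of the Proof}

\paragraph{Positivity via invertibility.}
Let $A_s$ be the law of $sa+\sqrt{1-s^2}\,g$, where $a\sim A$ and $g\sim\cN(0,1)$ are independent. For fixed samples, the moment matrices of $A_s$, $s\in[0,1]$, form a path of symmetric matrices from $\Id$ to $M$. If $M$ is not positive-definite, then some matrix on the path is singular. So it suffices to show, for each fixed $s$, that near-singularity has very small probability. This reduction can afford to lose factors of $n^{O(D)}$, which is why Frobenius norms and Markov's inequality can replace spectral norm bounds.

\paragraph{A polynomial inverse.}
To exclude near-singularity we look for a matrix $Z(x)$ of degree-$t$ polynomials with $MZ\approx\Id$. We define $Z$ by requiring $MZ=\Id$ to hold exactly on Hermite levels $0,\dots,t$. This is a finite, deterministic linear system. Its bilinear form is the correlation $[F',F]$, under the planted distribution, of polynomials $F(x,v)$ and $F'(x,v)$ of degree at most $t$ in $x$ and at most $D$ in $v$. If the Hermite levels of $Z$ decay geometrically, the error $MZ-\Id$ is exponentially small in $t$. We get this decay by showing that the system stays invertible after conjugation by the operator that multiplies level $j$ by $2^j$.

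\paragraph{Removing the dependence on the number of samples.}
The form $[F',F]$ involves all $m$ samples. We write it as $B(SF',SF)$, where $S$ is an explicit differential operator in the direction $v$ that converts planted means into Gaussian means. For each $v$ the form $B$ is block-diagonal, with blocks that do not depend on $m$. It is bounded below on polynomials of degree at most $D$ in the projections $\ip{x_u,v}$, directly from the hypothesis on $A$.

\paragraph{One weighted estimate.}
Give a multilinear monomial of degree $i$ in $v$ the weight $n^{i/4}$. In the resulting norm, differentiating along $v$ gains a factor of about $n^{-1/4}$, by two applications of Cauchy--Schwarz. So $S$ is close to the identity in this norm when $\sqrt m\,n^{-k/4}$ is small, which is the threshold $m\ll n^{k/2}$. It follows that $SF$ has, up to a small error, degree at most $D$ both in $v$ and in the projections $\ip{x_u,v}$. This is the range in which we control $B$.

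\paragraph{Origins of the ideas.}
Conjugating by an exponential weight to prove decay of an inverse is the method of Combes and Thomas~\cite{CT73}. Proving invertibility by choosing a test function is the inf-sup method of numerical analysis~\cite{Bab71}, and following eigenvalues along a path is a standard continuity argument. The operator $S$ comes from the classical theory of Appell polynomials; a related triangular change of basis underlies the low-degree bounds of Schramm and Wein~\cite{SW22}. The gain of $n^{-1/4}$ per derivative in a random direction appears in~\cite{DKLP25}, for polynomials in $x$ alone. Splitting an operator into raising and lowering parts is standard in Fock space; see~\cite{BKNPW26} for a recent use in matrix concentration. Finally, as in~\cite{DKPP24}, positivity ultimately comes from the Gram matrix of the univariate polynomials under $A$.

\subsection{Organization of the Paper}
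Section~\ref{sec:prelim} defines the moment matrix and states the main theorem. Section~\ref{sec:deriv} proves the weighted estimate and its consequences. Section~\ref{sec:form} analyzes the form $B$. Section~\ref{sec:inverse} constructs the approximate inverse, and Section~\ref{sec:together} completes the proof.

\section{Preliminaries and Formal Statement of the Main Result}\label{sec:prelim}

In this section we fix notation, state the theorem, and rewrite the moment matrix in terms of a likelihood ratio.

\subsection{Notation}

\paragraph{Basic notation.}
We write $\log$ for $\log_2$ and $\N=\{0,1,\dots\}$. Samples are indexed by $u\in[m]$ and coordinates by $i\in[n]$. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries and $\alpha!$ is the product of their factorials.

\paragraph{Probability notation.}
Throughout, $x=(x_1,\dots,x_m)$ is standard Gaussian, $\sigma\in\{\pm1\}^n$ is uniform and independent of $x$, and $v=\sigma/\sqrt n$. We put $\sigma^I=\prod_{i\in I}\sigma_i$. Unmarked expectations, inner products $\ip{\cdot,\cdot}$ of functions and norms $\norm{\cdot}$ refer to $L^2$ of these measures, or of $\cN(0,1)$ for univariate functions. For a matrix $Y$ of polynomials in $x$, we write $\norm Y=(\E\norm{Y(x)}_\Fr^2)^{1/2}$, where $\norm\cdot_\Fr$ is the Frobenius norm. The operator norm is $\norm\cdot_\op$.

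\paragraph{Hermite polynomials.}
Define $h_j$ by $e^{sz-s^2/2}=\sum_jh_j(z)s^j/j!$. For a multi-index $a$, let $h_a$ be the corresponding product and $\hh_a=h_a/\sqrt{a!}$. The $\hh_a$ are an orthonormal basis of the polynomials. We call the span of those with $|a|=j$ \emph{level $j$}. Each level is invariant under orthogonal changes of variables. We have $h_j'=jh_{j-1}$ and $\E[h_jp]=\E[p^{(j)}]$. The first identity gives
\begin{equation}\label{eq:grad}
\norm{\nabla f}^2\le\deg(f)\,\norm f^2\qquad\text{for every polynomial }f.
\end{equation}
The only other outside result we need is the following.

\begin{fact}[Gaussian hypercontractivity; see {\cite[Chapter 5]{Jan97}}]\label{fact:hyper}
A polynomial $f$ of degree at most $i$ in independent standard Gaussians satisfies $(\E f^4)^{1/4}\le3^{i/2}\norm f$. Hence $\norm{fg}\le3^{(i+j)/2}\norm f\norm g$ if $g$ has degree at most $j$.
\end{fact}

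\subsection{Pseudo-calibration and Main Result}

Fix positive integers $D$ (the SoS degree) and $T$ (the truncation threshold, written $D_{trunc}$ in~\cite{DKPP24}).

\begin{definition}[Moment matrix]\label{def:M}
For $I,J\subseteq[n]$ of size at most $D$ and $a=(a_1,\dots,a_m)\in(\N^n)^m$, let
\[
\total_{I,J}(a)=|a|+\big|I\cup J\cup\{i: a_u(i)>0\text{ for some }u\}\big|+\big|\{u:a_u\ne0\}\big|.
\]
Call $a$ \emph{even} for $(I,J)$ if $1_I(i)+1_J(i)+\sum_ua_u(i)$ is even for all $i\in[n]$. Define
\begin{equation}\label{eq:M}
M(I,J)=\sum_{\substack{a\text{ even for }(I,J)\\ \total_{I,J}(a)\le T}}n^{-|a|/2}\prod_{u=1}^m\E_A\big[h_{|a_u|}\big]\frac{h_{a_u}(x_u)}{a_u!}.
\end{equation}
\end{definition}

This is the matrix called $M$ in~\cite{DKPP24}. The pseudo-calibrated moment matrix itself has entries $n^{-(|I|+|J|)/2}M(I,J)$, so it is positive-definite exactly when $M$ is.

\begin{definition}[Admissible distributions]\label{def:adm}
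Let $k\ge2$ and $C_U,C_L\ge1$. A distribution $A$ on $\R$ is \emph{admissible} if:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $\E_A[h_j]=0$ for $1\le j<k$, that is, $A$ matches $k-1$ moments of $\cN(0,1)$;
\item\label{A2} $|\E_A[h_j]|\le C_U^j$ for $j\le T$;
\item\label{A3} $\E_A[p^2]\ge C_L^{-\deg p}\norm p^2$ for all nonzero polynomials $p$ of degree at most $D$.
\end{enumerate}
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps\in(0,1)$, let $A$ be admissible, and put $K=5C_UT^2$. Suppose
\begin{equation}\label{eq:hyp}
T\ge\max\{500D/\eps,\ \log n\},\qquad K^8\le n^\eps,\qquad K^{12D}C_L^D\le n^{1/4}.
\end{equation}
If $m<n^{(1-\eps)k/2}$, then $M\succeq\frac14n^{-3D}\,\Id$ with probability at least $1-5n^{-D}$.
\end{theorem}

Taking $T=\lceil\log n\rceil^2$ gives Theorem~\ref{thm:informal}. The main theorem of~\cite{DKPP24} follows too, with any value $C_{\mathrm{univ}}\ge1$ of its universal constant.

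\begin{corollary}[The main theorem of~\cite{DKPP24}]\label{cor:dkpp}
Let $\delta,\eps\in(0,1)$, $n>5/\delta$ and $k\ge2$. Let $A$ match the first $k-1$ moments of $\cN(0,1)$. Let $C_U,C_L\ge1$ be the least numbers such that $|\E_A[h_j]|\le C_U^j$ for all $j\le3T$ and \ref{A3} holds. Suppose
\[
T\ge\max\{50D^2,\ 500D/\eps,\ 2k\log n\},\qquad
(5C_U)^{20D^2}C_L^{2D}(10T)^{256C_{\mathrm{univ}}D^2}<n^{\eps/30}.
\]
If $m<n^{(1-\eps)k/2}$, then $M$ is positive-definite with probability greater than $1-\delta$.
\end{corollary}

\begin{proof}
The second assumption implies $K^{20D}C_L^{2D}<n^{\eps/30}$, so \eqref{eq:hyp} holds. Also $5n^{-D}<\delta$.
\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:main} and set
\[
t=T^2,\qquad w=n^{1/4},\qquad \eta=Kn^{-\eps/4}.
\]
We write $d\le n^{2D}$ for the number of rows of $M$. By \eqref{eq:hyp},
\begin{equation}\label{eq:params}
K=5C_Ut\ge10^6,\qquad t\ge500D\log n,\qquad \eta\le n^{-\eps/8}\le1/K,\qquad w\ge K^{12D}C_L^D.
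\end{equation}

\subsection{The Likelihood Ratio and the Planted Form}

Let $\cH$ be the space of functions $F=\sum_{I\subseteq[n]}f_I(x)\sigma^I$ with polynomial coefficients $f_I$, so that $\norm F^2=\sum_I\norm{f_I}^2$. Let $\cH_t$ be the finite-dimensional subspace on which every $f_I$ has degree at most $t$. Let $P$ be the orthogonal projection that keeps the terms with $|I|\le D$, and let $V=P\cH_t$. We identify $F\in V$ with the column vector $f=(f_I)_{|I|\le D}$.

\paragraph{Coordinates adapted to the hidden direction.}
For fixed $\sigma$, put $z_u=\ip{x_u,v}$, and complete $z=(z_1,\dots,z_m)$ to an orthonormal coordinate system $(z,y)$ on $(\R^n)^m$. The products $\hh_\alpha(z)\hh_\beta(y)$ are an orthonormal basis of the polynomials in $x$, and $\hh_\alpha(z)\hh_\beta(y)$ lies in level $|\alpha|+|\beta|$. Working separately for each $\sigma$, we define three self-adjoint operators on $\cH$:
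\begin{itemize}
\item $\Pi_j$ is the projection that keeps the basis elements with $|\alpha|=j$;
\item $N=\sum_jj\,\Pi_j$;
\item $\Omega$ multiplies $\hh_\alpha(z)\hh_\beta(y)$ by $2^{|\alpha|+|\beta|}$.
\end{itemize}
All three preserve $\cH_t$. The operator $\Omega$ just multiplies level $j$ of every $f_I$ by $2^j$, so it also preserves $V$.

\paragraph{The likelihood ratio.}
Put $\ell_j=\E_A[h_j]$ for $j\le T$ and $\ell_j=0$ for $j>T$. For $\alpha\in\N^m$ put $\ell_\alpha=\prod_u\ell_{\alpha_u}$. The univariate polynomial $\ell=\sum_j\ell_jh_j/j!$ satisfies
\begin{equation}\label{eq:ell}
\E[\ell p]=\E_A[p]\qquad\text{whenever }\deg p\le T,
\end{equation}
as one checks on $p=h_j$. We will not need $\ell$ to be nonnegative. Define
\[
\Lambda=\prod_{u=1}^m\ell(z_u)=\sum_j\Lambda_j,\qquad
\Lambda_j=\sum_{|\alpha|=j}\frac{\ell_\alpha}{\alpha!}h_\alpha(z),
\]
and the symmetric $d\times d$ matrices
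\[
M_j(I,J)=\E_\sigma\big[\sigma^I\sigma^J\Lambda_j\big],\qquad \Mb=\sum_{j=0}^{2t}M_j.
\]
The entries of $M_j$ lie in level $j$, and $M_0=\Id$. As $v$ is a unit vector, the generating function gives $h_r(z_u)/r!=\sum_{|a_u|=r}v^{a_u}h_{a_u}(x_u)/a_u!$. Averaging over $\sigma$, we get
\begin{equation}\label{eq:Mj}
M_j(I,J)=\sum_{\substack{a\text{ even for }(I,J)\\|a|=j}}n^{-|a|/2}\prod_{u=1}^m\ell_{|a_u|}\frac{h_{a_u}(x_u)}{a_u!}.
\end{equation}
So $M$ and $\Mb$ are two truncations of the same sum. The \emph{planted form} on $\cH$ is $[F',F]=\E[\Lambda F'F]$. If $F,F'\in V$, then $F'F$ has degree at most $2t$ in $x$, and therefore
\begin{equation}\label{eq:form}
[F',F]=\E_x\big[f'(x)^\top\,\Mb(x)\,f(x)\big],
\end{equation}
where $f'$ and $f$ are the coefficient vectors of $F'$ and $F$.

\section{Derivatives in the Hidden Direction}\label{sec:deriv}

In this section we prove the weighted estimate, Lemma~\ref{lem:grad}, and draw three consequences from it.

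\subsection{The Weighted Estimate}

Write $\partial_{ui}=\partial/\partial x_{ui}$. The operators
\[
\partial_u=\frac{\partial}{\partial z_u}=\frac1{\sqrt n}\sum_{i=1}^n\sigma_i\partial_{ui}
\]
commute with each other, and we put $\partial^\alpha=\prod_u\partial_u^{\alpha_u}$. Multiplying $\sigma^I$ by $\sigma_i$ either adds $i$ to $I$ or removes it. Accordingly $\partial_u=\partial_u^++\partial_u^-$, where the coefficients of $\sigma^J$ are
\[
(\partial_u^+F)_J=\frac1{\sqrt n}\sum_{i\in J}\partial_{ui}f_{J\setminus\{i\}},\qquad
(\partial_u^-F)_J=\frac1{\sqrt n}\sum_{i\notin J}\partial_{ui}f_{J\cup\{i\}}.
\]
The \emph{total degree} of $F$ is the maximum of $|I|+\deg f_I$ over its nonzero terms. It does not increase under $\partial_u$. Finally, define the weight operator $WF=\sum_Iw^{|I|}f_I\sigma^I$, and note that $\norm F\le\norm{WF}$.

\begin{lemma}[Weighted estimate]\label{lem:grad}
If $F$ has total degree at most $3t$, then
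\begin{equation}\label{eq:updown}
\sum_u\norm{\partial_u^+F}^2\le\frac{4t^2}n\norm F^2,\qquad
\sum_u\norm{\partial_u^-F}^2\le t^2\norm F^2,
\end{equation}
and for every $j\ge0$,
\begin{equation}\label{eq:iterated}
\sum_{|\alpha|=j}\frac{\norm{W\partial^\alpha F}^2}{\alpha!}\le\Big(\frac{3t}w\Big)^{2j}\norm{WF}^2.
\end{equation}
\end{lemma}

\begin{proof}
The sum defining $(\partial_u^+F)_J$ has $|J|$ terms, and the one defining $(\partial_u^-F)_J$ has at most $n$. By Cauchy--Schwarz,
\[
\sum_u\norm{\partial_u^+F}^2\le\frac1n\sum_I(|I|+1)\norm{\nabla f_I}^2,\qquad
\sum_u\norm{\partial_u^-F}^2\le\sum_I\norm{\nabla f_I}^2.
\]
Now \eqref{eq:updown} follows from \eqref{eq:grad}, since $(|I|+1)\deg f_I\le(3t+1)^2/4\le4t^2$ and $\deg f_I\le3t\le t^2$.

Next, $W\partial_uF=w\,\partial_u^+WF+w^{-1}\partial_u^-WF$. Applying \eqref{eq:updown} to $WF$ gives
\[
\Big(\sum_u\norm{W\partial_uF}^2\Big)^{1/2}\le\Big(w\cdot\frac{2t}{\sqrt n}+\frac tw\Big)\norm{WF}=\frac{3t}w\norm{WF}.
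\]
By induction, $\sum_{u_1,\dots,u_j}\norm{W\partial_{u_1}\cdots\partial_{u_j}F}^2\le(3t/w)^{2j}\norm{WF}^2$. Every $\partial^\alpha$ with $|\alpha|=j$ occurs in this sum, which proves \eqref{eq:iterated}.
\end{proof}

\begin{definition}[Shift operators]
Let $S_j=\sum_{|\alpha|=j}\frac{\ell_\alpha}{\alpha!}\partial^\alpha$. Let $S^{(\rho)}=\sum_j\rho^jS_j$ and $S=S^{(1)}$.
\end{definition}

We have $S_0=\Id$, and $S_j$ lowers the level by exactly $j$. Thus $S$ is invertible on $\cH$, and
\begin{equation}\label{eq:intertwine}
S\Omega=\Omega S^{(2)},\qquad S\Omega^{-1}=\Omega^{-1}S^{(1/2)}.
\end{equation}
The next corollary is the only place where we use the bound on $m$.

\begin{corollary}\label{cor:Sj}
If $F$ has total degree at most $3t$, then for every $j\ge0$,
\[
\norm{WS_jF}\le\eta^j\norm{WF}\qquad\text{and}\qquad\norm{\Pi_jF}\le(K/w)^j\norm{WF}.
\]
\end{corollary}

\begin{proof}
If $|\alpha|=j$ and $\ell_\alpha\ne0$, then $\alpha$ has at most $j/k$ nonzero entries by \ref{A1}. There are at most $2^j$ choices for the sequence of these entries and at most $m^{j/k}$ for their positions. By \ref{A2}, $\sum_{|\alpha|=j}\ell_\alpha^2/\alpha!\le(2C_U^2m^{1/k})^j$. The first bound now follows from Cauchy--Schwarz and \eqref{eq:iterated}, because
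\[
\sqrt2\,C_U\,m^{1/(2k)}\cdot 3t/w\le5C_Ut\,n^{-\eps/4}=\eta.
\]
For fixed $\sigma$, the coefficient of $\hh_\alpha(z)\hh_\beta(y)$ in $F$ equals that of $\hh_\beta(y)$ in $\partial^\alpha F/\sqrt{\alpha!}$. Hence $\norm{\Pi_jF}^2\le\sum_{|\alpha|=j}\norm{\partial^\alpha F}^2/\alpha!$, and \eqref{eq:iterated} gives the second bound.
\end{proof}

\subsection{Three Consequences}

The first consequence lets us work with $\Mb$ in place of $M$.

\begin{lemma}[Truncation error]\label{lem:trunc}
For $j\le2t$, every entry of $M_j$ has norm at most $\eta^j$. Moreover, $\norm{M-\Mb}\le n^{-28D}$.
\end{lemma}

\begin{proof}
Let $f=M_j(I,J)$. This is a function of $x$ alone, so $Wf=f$. Integrating by parts in $z$ and using Corollary~\ref{cor:Sj},
\[
\norm f^2=\E[\sigma^I\sigma^J\Lambda_jf]=\E[\sigma^I\sigma^JS_jf]\le\norm{S_jf}\le\eta^j\norm f.
\]
In a nonzero term of \eqref{eq:Mj}, each nonzero $a_u$ has $|a_u|\ge2$, and $\sum_ua_u(i)$ is even for each $i\notin I\cup J$. So $\total_{I,J}(a)\le2|a|+2D$. Hence $M(I,J)$ arises from $\Mb(I,J)$ by deleting some terms with $|a|>T/2-D\ge249D/\eps$. Distinct terms are orthogonal, so
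\[
\norm{M-\Mb}\le d\sum_{j>249D/\eps}\eta^j\le2n^{2D}n^{-31D}\le n^{-28D}.\qedhere
\]
\end{proof}

The second says that a shifted element of $V$ has degree essentially at most $D$, both in $\sigma$ and in $z$.

\begin{lemma}[The shifted space]\label{lem:shift}
Let $\rho\in\{\frac12,2\}$. Then $PS^{(\rho)}:V\to V$ is a bijection. If $F\in V$ and $G=S^{(\rho)}F$ satisfies $\norm{PG}\le1$, then
\[
\norm F\le2w^D,\qquad\norm{(\Id-P)G}\le2/w,\qquad\norm{\Pi_jG}\le2w^D(K/w)^j\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $F\in V$ and $G=S^{(\rho)}F$. Both have total degree at most $t+D\le3t$. By Corollary~\ref{cor:Sj},
\[
\norm{W(G-F)}\le\sum_{j\ge1}(2\eta)^j\norm{WF}\le\tfrac13\norm{WF}.
\]
So $\norm{WG}\le\frac43\norm{WF}$. Since $PF=F$ and $P$ commutes with $W$, we also get $\frac23\norm{WF}\le\norm{WPG}\le w^D\norm{PG}$. Thus $PS^{(\rho)}$ is injective on $V$, and hence bijective.

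If $\norm{PG}\le1$, these inequalities bound both $\norm{WF}$ and $\norm{WG}$ by $2w^D$. The three claims follow from $\norm F\le\norm{WF}$, from $\norm{(\Id-P)G}\le w^{-D-1}\norm{WG}$, and from Corollary~\ref{cor:Sj}, respectively.
\end{proof}

The third says that $4^{-N}$ nearly preserves $V$.

\begin{lemma}[Approximate invariance]\label{lem:comm}
On $\cH_t$ we have $\norm{(\Id-P)4^{-N}P}_\op\le1/w$.
\end{lemma}

\begin{proof}
From $h_j'=jh_{j-1}$ we get $\ip{F',NF}=\sum_u\ip{\partial_uF',\partial_uF}$. Also $0\preceq N\preceq t\,\Id$ on $\cH_t$. Take unit vectors $F,F'\in\cH_t$ with $PF=F$ and $PF'=0$. The monomials $\sigma^I$ in $\partial_uF'$ have $|I|\ge D$, and those in $\partial_u^-F$ have $|I|<D$. So by \eqref{eq:updown},
\[
\ip{F',NF}=\sum_u\ip{\partial_uF',\partial_u^+F}\le\sqrt t\cdot2t/w^2.
\]
The operator $E=NP-PN$ consists of the two off-diagonal blocks $(\Id-P)NP$ and $-PN(\Id-P)$, so $\norm E_\op\le2t^{3/2}/w^2$. Differentiating $4^{-sN}P\,4^{-(1-s)N}$ in $s$ gives
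\[
4^{-N}P-P\,4^{-N}=-\ln4\int_0^14^{-sN}E\,4^{-(1-s)N}\,ds.
\]
The right side has norm at most $3t^{3/2}/w^2\le1/w$. Now multiply on the left by $\Id-P$.
\end{proof}

\section{Positivity of the Planted Form via Centering}\label{sec:form}

Define the \emph{centered form} on $\cH$ by $B(Y',Y)=[S^{-1}Y',S^{-1}Y]$. This section proves the following lemma by reducing it to one variable.

\begin{lemma}[Properties of the centered form]\label{lem:B}
Let $Y,Y'\in\cH_t$, and write $\Pi=\Pi_0+\dots+\Pi_D$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{Ba} $B(\Omega Y',\Omega^{-1}Y)=B(2^NY',2^{-N}Y)$.
\item\label{Bb} $|B(\Pi_iY',\Pi_jY)|\le K^{i+j}\norm{\Pi_iY'}\norm{\Pi_jY}$ for all $i,j$.
\item\label{Bc} $B(\Pi Y,\Pi Y)\ge(K^2C_L)^{-D}\norm{\Pi Y}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All operators involved act separately for each $\sigma$. It is therefore enough to prove the statements for fixed $\sigma$ and then average, using Cauchy--Schwarz for \ref{Bb}.

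\medskip\noindent\textbf{1. Block structure and proof of \ref{Ba}.}
Let $\psi(s)=\sum_j\ell_js^j/j!$, so that $S=\prod_u\psi(\partial_u)$. For univariate polynomials, with $\partial$ the ordinary derivative, put
\[
b(p,q)=\E\big[\ell\cdot\psi(\partial)^{-1}p\cdot\psi(\partial)^{-1}q\big].
\]
Both $S$ and $\Lambda$ are products over the variables $z_u$ and do not involve $y$. Hence
\begin{equation}\label{eq:tensor}
B\big(\hh_{\alpha'}(z)\hh_{\beta'}(y),\ \hh_\alpha(z)\hh_\beta(y)\big)=1_{\beta=\beta'}\prod_ub(\hh_{\alpha'_u},\hh_{\alpha_u}).
\end{equation}
The factor $1_{\beta=\beta'}$ gives \ref{Ba}.

The Hermite generating function $e_s(z)=e^{sz-s^2/2}$ satisfies $\partial e_s=se_s$, $e_re_s=e^{rs}e_{r+s}$ and $\E[\ell e_s]=\psi(s)$. So, as power series,
\begin{equation}\label{eq:gen}
\sum_{i,j}b(h_i,h_j)\frac{r^is^j}{i!\,j!}=e^{rs}\,\frac{\psi(r+s)}{\psi(r)\psi(s)}.
\end{equation}
Setting $r=0$ shows that $b(1,1)=1$ and $b(1,h_j)=0$ for $j\ge1$. Thus the matrix \eqref{eq:tensor} is block-diagonal, with one block for each value of the pair $(\supp\alpha,\beta)$. It suffices to prove \ref{Bb} and \ref{Bc} inside one block. The number of basis elements of a block with $|\alpha|\le j$ is $\binom j{|\supp\alpha|}\le2^j$.

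\medskip\noindent\textbf{2. Proof of \ref{Bb}.}
Take complex $r,s$ of modulus at most $1/(2C_U)$. Since $\ell_1=0$ and $|\ell_j|\le C_U^j$, both $\psi(r)$ and $\psi(s)$ are within $e^{1/2}-\frac32<0.15$ of $1$, and $|\psi(r+s)|\le e-1$. So the right side of \eqref{eq:gen} is analytic there, with modulus at most $e^{1/4}(e-1)/0.85^2<4$. Cauchy's estimate gives
\[
|b(\hh_i,\hh_j)|\le4\sqrt{i!\,j!}\,(2C_U)^{i+j}\le(4C_U\sqrt t)^{i+j}\qquad\text{for }1\le i,j\le t.
\]
We may assume $i,j\le t$ in \ref{Bb}. The part of a block with $|\alpha'|=i$ and $|\alpha|=j$ then has at most $2^{i+j}$ entries, each of magnitude at most $(4C_U\sqrt t)^{i+j}$. Its Frobenius norm is at most $(4C_U\sqrt{2t})^{i+j}\le K^{i+j}$.

\medskip\noindent\textbf{3. Proof of \ref{Bc}.}
By \ref{A3}, there are polynomials $p_0=1,p_1,\dots,p_D$ with $\deg p_j=j$ that are orthonormal under $A$, and they satisfy $\norm{p_j}^2\le C_L^j$. Let $q_j=\psi(\partial)p_j$. Since $2D\le T$, equation \eqref{eq:ell} shows that the $q_j$ are orthonormal for $b$. We have $q_0=1$. For $j\ge1$ we have $\E[q_j]=\E[\ell p_j]=\E_A[p_j]=0$, so $q_j$ lies in the span of $h_1,\dots,h_j$. By \eqref{eq:grad},
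\[
\norm{q_j}\le\sum_{i=0}^j\frac{C_U^i\,j^{i/2}}{i!}\norm{p_j}\le C_U^je^{\sqrt j}C_L^{j/2}\le(9C_U^2C_L)^{j/2}.
\]
Consider the span of the basis elements of one block with $|\alpha|\le D$. The products $Q_\alpha=\hh_\beta(y)\prod_uq_{\alpha_u}(z_u)$, over the same set of $\alpha$, lie in this span and are orthonormal for $B$. So they form a basis of it. For $Y=\sum_\alpha c_\alpha Q_\alpha$, Cauchy--Schwarz gives
\[
\norm Y^2\le2^D(9C_U^2C_L)^D\sum_\alpha c_\alpha^2\le(K^2C_L)^DB(Y,Y).\qedhere
\]
\end{proof}

\section{An Approximate Inverse via Conjugation}\label{sec:inverse}

The goal of this section is the following lemma.

\begin{lemma}[Polynomial approximate inverse]\label{lem:inverse}
There is a $d\times d$ matrix $Z$ of polynomials in $x$ with
\[
\norm Z\le n^{2D}\qquad\text{and}\qquad\norm{\Mb Z-\Id}\le n^{-90D}.
\]
\end{lemma}

Let $\cM:V\to V$ be the operator that multiplies a vector of polynomials by $\Mb(x)$ and then discards all levels above $t$. By \eqref{eq:form}, $\ip{F',\cM F}=[F',F]$ for $F,F'\in V$. We first bound a conjugate of $\cM$ from below, and then read off $Z$ from $\cM^{-1}$.

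\begin{lemma}[Invertibility after conjugation]\label{lem:conj}
For all $F\in V$, $\norm{\Omega\cM\Omega^{-1}F}\ge n^{-D}\norm F$.
\end{lemma}

\begin{proof}
Write $\Bt(Y',Y)=B(2^NY',2^{-N}Y)$. For $F,F'\in V$, put $G=S^{(1/2)}F$ and $G'=S^{(2)}F'$. By \eqref{eq:intertwine} and Lemma~\ref{lem:B}\ref{Ba},
\begin{equation}\label{eq:pairing}
\ip{F',\Omega\cM\Omega^{-1}F}=[\Omega F',\Omega^{-1}F]=B(\Omega G',\Omega^{-1}G)=\Bt(G',G).
\end{equation}
Given $F\ne0$, we will choose $F'$ with $G'\approx4^{-N}G$, so that the two arguments of $B$ in $\Bt(G',G)$ nearly agree. Put $R=(2K^2)^{D+1}$ and $c=(4K^2C_L)^{-D}$. By \eqref{eq:params},
\begin{equation}\label{eq:room}
24R^2/c=96\cdot16^DK^{6D+4}C_L^D\le w.
\end{equation}

\medskip\noindent\textbf{1. The test function.}
Scale $F$ so that $\norm G=1$. Let $H=4^{-N}G\in\cH_t$, so that $\norm H\le1$. By Lemma~\ref{lem:shift} we can choose $F'\in V$ with $PG'=PH$. The bounds of that lemma then apply to both $(F,G)$ and $(F',G')$. We have
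\[
G'-H=(\Id-P)G'-(\Id-P)4^{-N}PG-(\Id-P)4^{-N}(\Id-P)G,
\]
so Lemmas~\ref{lem:shift} and~\ref{lem:comm} give $\norm{G'-H}\le2/w+1/w+2/w=5/w$.

\medskip\noindent\textbf{2. The error terms.}
Define a norm on $\cH_t$ by $\norm Y_*=\sum_j(2K)^j\norm{\Pi_jY}$. Then
\[
\norm Y\le\norm Y_*,\qquad \norm{\Pi Y}_*\le\tfrac R5\norm Y,\qquad |\Bt(Y',Y)|\le\norm{Y'}_*\norm Y_*,
\]
where the last bound comes from Lemma~\ref{lem:B}\ref{Bb}. For $Y\in\{G,G'\}$, Lemma~\ref{lem:shift} gives
\[
\norm{Y-\Pi Y}_*\le2w^D\sum_{j>D}(2K^2/w)^j\le4R/w.
\]
It follows that $\norm G_*\le R$, that $\norm{\Pi H}_*\le R/5$, and that
\[
\norm{G'-\Pi H}_*\le\norm{G'-\Pi G'}_*+\norm{\Pi(G'-H)}_*\le5R/w.
\]
Therefore, by \eqref{eq:room},
\[
\big|\Bt(G',G)-\Bt(\Pi H,\Pi G)\big|\le\norm{G'-\Pi H}_*\norm G_*+\norm{\Pi H}_*\norm{G-\Pi G}_*\le\frac{6R^2}w\le\frac c4.
\]

\medskip\noindent\textbf{3. The main term.}
We have $2^N\Pi H=2^{-N}\Pi G$ and $\norm{\Pi G}^2\ge1-(4R/w)^2\ge\frac34$. By Lemma~\ref{lem:B}\ref{Bc},
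\[
\Bt(\Pi H,\Pi G)=B(2^{-N}\Pi G,2^{-N}\Pi G)\ge(K^2C_L)^{-D}4^{-D}\norm{\Pi G}^2\ge\frac{3c}4.
\]
So \eqref{eq:pairing} is at least $c/2$. Since $\norm F$ and $\norm{F'}$ are at most $2w^D$, and $c/8\ge1/w$ by \eqref{eq:room},
\[
\frac{\norm{\Omega\cM\Omega^{-1}F}}{\norm F}\ge\frac{c/2}{\norm{F'}\norm F}\ge\frac c{8w^{2D}}\ge w^{-2D-1}\ge n^{-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
By Lemma~\ref{lem:conj}, $\cM$ is invertible. Let column $J$ of $Z$ be the coefficient vector of $\cM^{-1}\sigma^J$. Since $\Omega\sigma^J=\sigma^J$, the same lemma gives $\norm{\Omega\cM^{-1}\sigma^J}\le n^D$. So $\norm Z\le\sqrt d\,n^D\le n^{2D}$. Moreover, if $Z=\sum_{j\le t}Z_j$ is the decomposition into levels, then every entry of $Z_j$ has norm at most $2^{-j}n^D$.

By construction, $\Mb Z-\Id$ vanishes on levels $0,\dots,t$. The products $M_iZ_j$ with $i+j\le t$ contribute only to these levels. So $\Mb Z-\Id$ is the orthogonal projection of $\sum_{i+j>t}M_iZ_j$ onto the levels above $t$. This sum runs over $i\le2t$ and $j\le t$, so it has at most $6t^2\le n$ terms.

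By Lemma~\ref{lem:trunc}, the entries of $M_i$ have norm at most $2^{-i}$. Each of the $d^2$ entries of $M_iZ_j$ is a sum of $d$ products, so Fact~\ref{fact:hyper} gives
\[
\norm{M_iZ_j}\le d^2n^D(\sqrt3/2)^{i+j}\le n^{5D}\,2^{-(i+j)/5}.
\]
As $t\ge500D\log n$, we conclude that $\norm{\Mb Z-\Id}\le n^{6D}2^{-t/5}\le n^{-90D}$.
\end{proof}

\section{Putting Things Together: Proof of Theorem~\ref{thm:main}}\label{sec:together}

It remains to pass from invertibility to positivity. For $s\in[0,1]$, let $A_s$ be the law of $sa+\sqrt{1-s^2}\,g$, where $a\sim A$ and $g\sim\cN(0,1)$ are independent.

\begin{lemma}[Adding noise]\label{lem:noise}
We have $\E_{A_s}[h_j]=s^j\E_A[h_j]$, and $A_s$ is admissible with the same $k,C_U,C_L$.
\end{lemma}

\begin{proof}
The generating function gives $\E_g[h_j(sa+\sqrt{1-s^2}\,g)]=s^jh_j(a)$. This proves the formula, and with it \ref{A1} and \ref{A2}. For \ref{A3}, fix $g$ and apply \ref{A3} for $A$ to the polynomial $a\mapsto p(sa+\sqrt{1-s^2}\,g)$, whose degree is at most $\deg p$. Averaging over $g$, with $g'$ an independent standard Gaussian, gives
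\[
\E_{A_s}[p^2]\ge C_L^{-\deg p}\E\big[p(sg'+\sqrt{1-s^2}\,g)^2\big]=C_L^{-\deg p}\norm p^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, the matrix $\Mb$ built from $A_s$ is $\Mb^{(s)}=\sum_{j\le2t}s^jM_j$, and Lemma~\ref{lem:inverse} provides an approximate inverse $Z^{(s)}$ for it. Note that $\Mb^{(0)}=\Id$ and $\Mb^{(1)}=\Mb$. Let $\Gamma$ be the set of the $n^{13D}$ multiples of $n^{-13D}$ in $(0,1]$. Consider the following events.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j\le2t}j\norm{M_j}_\Fr\le n^{3D}$.
\item $\norm{Z^{(s)}}_\Fr\le n^{9D}$ for all $s\in\Gamma$.
\item $\norm{\Mb^{(s)}Z^{(s)}-\Id}_\Fr\le\frac12$ for all $s\in\Gamma$.
\item $\norm{Z^{(1)}}_\Fr\le n^{3D}$.
\item $\norm{M-\Mb}_\Fr\le\frac14n^{-3D}$.
\end{enumerate}
Each fails with probability at most $n^{-D}$, by Markov's inequality. For (i), Lemma~\ref{lem:trunc} bounds the expectation of the sum by $d\sum_jj\eta^j\le n^{2D}$. For (ii)--(v), the second moment bounds of Lemmas~\ref{lem:inverse} and~\ref{lem:trunc}, with a union bound over $\Gamma$ where needed, give failure probabilities at most
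\[
n^{13D}\cdot n^{4D-18D},\qquad n^{13D}\cdot4n^{-180D},\qquad n^{4D-6D},\qquad16n^{6D-56D}.
\]
Fix samples for which all five events hold.

Let $s\in\Gamma$, and let $\xi$ be a unit eigenvector of the symmetric matrix $\Mb^{(s)}$, with eigenvalue $\lambda$. By (iii),
\begin{equation}\label{eq:gap}
\tfrac12\le\norm{\xi^\top\Mb^{(s)}Z^{(s)}}_2\le|\lambda|\,\norm{Z^{(s)}}_\Fr.
\end{equation}
So by (ii), every eigenvalue of $\Mb^{(s)}$ has magnitude at least $\frac12n^{-9D}$. By (i), the function $s\mapsto\lambda_{\min}(\Mb^{(s)})$ is $n^{3D}$-Lipschitz on $[0,1]$. It equals $1$ at $s=0$, and each step of length $n^{-13D}$ changes it by at most $n^{-10D}<\frac12n^{-9D}$. By induction it is positive at every point of $\Gamma$, and in particular at $s=1$.

Now \eqref{eq:gap} and (iv) give $\Mb\succeq\frac12n^{-3D}\,\Id$. With (v), we obtain $M\succeq\frac14n^{-3D}\,\Id$.
\end{proof}

\end{document}
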